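# Bayesian estimation of a decreasing density at zero: exact rates and inconsistency when the concentration is learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_n$ be drawn from a bounded decreasing density $f_0$ on $[0,\infty)$. For a Dirichlet process mixture of uniform densities, Jongbloed, van der Meulen and Pang obtained the contraction rate $n^{-2/9}$ at zero, on a sieve and up to a logarithmic factor, and asked whether $n^{-1/3}$ can be reached. We determine the exact rate when the concentration parameter has a gamma prior. We assume that $f_0$ has a continuous negative derivative, that the base density is of order $\theta^{b-1}$ near zero, and that the tails of the two densities satisfy integrability conditions.

The rate is $n^{-1/3}$ for $b=1$ and for no other $b$. It is $(\log n/n)^{1/3}$ for $b>1$ and $n^{-1/2+1/(6b)}$ for $1/3<b<1$. For $b\le 1/3$ the posterior is inconsistent at zero, although every fixed concentration parameter gives consistency. We also find the exact rate for Pitman–Yor priors with positive strength and discount $\sigma<b/2$. For these, $n^{-1/3}$ is attained precisely when $b=1+\sigma$, and base measures admitted by Jongbloed, van der Meulen and Pang produce every exponent in $(2/9,1/3]$.

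*MSC:* 62G07, 62G20. *Keywords:* Bayesian nonparametrics, contraction rate, lower bound, posterior inconsistency.

## 1 Introduction

### 1.1 Setting

Suppose that durations with distribution function $H_0$ are observed only through the time elapsed at a random moment of inspection. The observations $X_1,\dots,X_n$ then have a bounded decreasing density $f_0$, and
$$H_0(x)=1-f_0(x)/f_0(0).$$
An error in $f_0(0)$ therefore affects the whole estimate of $H_0$.

Decreasing densities are exactly the mixtures
$$f_G(x)=\int_{[x,\infty)}\theta^{-1}\,dG(\theta),\tag{1.1}$$
with $G$ a distribution on $(0,\infty)$. The usual Bayesian procedure gives $G$ a Dirichlet process prior $DP(G_0,\alpha)$, with base distribution $G_0$ and concentration parameter $\alpha$. In applications $\alpha$ commonly receives a gamma prior, following Escobar and West (1995), or the Dirichlet process is replaced by a Pitman–Yor process. We study what these choices do to the posterior of $f(0)$.

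### 1.2 Literature overview

Woodroofe and Sun (1993) showed that the maximum likelihood estimator is inconsistent at zero and that a penalized version converges at rate $n^{-1/3}$. Kulikov and Lopuhaä (2006) reached the same rate by evaluating the maximum likelihood estimator slightly to the right of zero.

For the Dirichlet process with fixed $\alpha$, Salomond (2014) obtained the $L_1$-rate $n^{-1/3}$ and the pointwise rate $n^{-2/9}$ at interior points, both up to logarithms. He also studied consistency at zero.

The closest earlier work is Jongbloed, van der Meulen and Pang (2021), abbreviated JMP below. They identified a gap in Salomond's argument at zero and proved the upper bound $n^{-2/9}(\log n)^\beta$, $\beta>1/3$. Their result is restricted to a sieve of densities with controlled slope at the origin, and their base density satisfies
$$\underline k\,e^{-\underline a/\theta}\le g_0(\theta)\le\theta^{\overline a}\quad\text{for small }\theta,\tag{1.2}$$
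with positive constants. They ask whether, for a given density, some base measure yields the rate $n^{-1/3}$ at zero.

Other Bayesian treatments concern global losses or interior points. See Martin (2019) for empirical priors and Chakraborty and Ghosal (2022) for projected posteriors.

A prior on $\alpha$ is known to matter in other problems. Ascolani et al. (2023) show that it can restore consistency for the number of clusters. Linero (2026) shows that it can destroy consistency when a Dirichlet process is fitted directly to continuous data, without a kernel.

### 1.3 Approach

The following heuristic explains the rates for the Dirichlet process. To fit the bulk of the data, the posterior selects $\alpha$ of order $n^{1/3}$. If $G_0(0,y]\asymp y^b$ with $b<1$, this makes jumps of $f$ available down to the location $y$ at which $\alpha y^b\approx1$. About $ny$ observations lie to the left of $y$, and they tolerate a jump of height $(ny)^{-1/2}=n^{-1/2+1/(6b)}$. For $b\le1/3$ too few observations remain to force such jumps to be small.

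In the proof, tests and prior mass bounds serve only to locate the hyperparameter. Given the hyperparameter and one auxiliary variable, the jumps of a rescaled posterior draw form a reweighted Poisson process. We bound $f(0)$ from both sides by adding or deleting one jump at a time. This involves the likelihood only to the left of the jump, and so avoids the loss that leads to the exponent $2/9$.

### 1.4 Contributions

Theorem 2.3 gives matching upper and lower bounds for the posterior error at zero. It covers the Dirichlet process with a gamma prior on $\alpha$ ($\sigma=0$) and Pitman–Yor processes with discount $\sigma$ and positive strength. It assumes $g_0(\theta)\asymp\theta^{b-1}$ with $b>2\sigma$, a fixed $f_0$ with continuous negative derivative, and tail conditions. Under these assumptions it has the following consequences.

- The rate $n^{-1/3}$ is attained when $b=1+\sigma$, with no logarithm, no sieve and no dependence of the prior on $n$. This answers the question of JMP affirmatively once a gamma prior on $\alpha$ is allowed. They posed it for fixed $\alpha$.
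- Every other $b$ gives a strictly slower rate, and equal-tailed credible intervals for $f_0(0)$ then have coverage tending to zero.
- The posterior is consistent at zero if and only if $b>(1+2\sigma)/3$. For example, exponential data, a gamma base measure with shape $0.1$ and a gamma prior on $\alpha$ give posterior draws of $f(0)$ of order $n^{7/3}$.
- Pitman–Yor priors whose base measure satisfies (1.2) realize every exact rate $n^{-\gamma}$ with $2/9<\gamma\le1/3$.

### 1.5 Outline

Section 2 states the results. Section 3 develops local bounds for the posterior, and Section 4 uses them to prove the theorem. Section 5 is a short discussion. The appendix locates the hyperparameter.

### 1.6 Frequently used notation

We write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation when $X^n=(X_1,\dots,X_n)$ is sampled from $f_0$, and $F_0$ for the distribution function of $f_0$. The prior is $\Pi$. The total mass of a measure $\mu$ is $|\mu|$, and $f_\mu$ is defined as in (1.1). Gamma distributions are given by shape and rate.

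Positive constants $c,C$ depend only on $f_0$ and the prior and may change between occurrences. A letter subscript indicates further dependence, and numbered constants stay fixed. We write $u\asymp v$ if $cv\le u\le Cv$. Inequalities are asserted for sufficiently large $n$.

## 2 Exact posterior contraction rates at zero

Fix $\sigma\in[0,1)$ and let $\tau$ have any gamma distribution. Given $\tau$, let $\mu=\sum s\,\delta_\theta$, where the sum runs over the points of a Poisson process on $(0,\infty)^2$ with intensity
$$\tau\,g_0(\theta)\,s^{-1-\sigma}e^{-s}\,d\theta\,ds.\tag{2.1}$$
The prior on $f$ is the law of $f_G$ with $G=\mu/|\mu|$.

If $\sigma=0$, then $G\mid\tau\sim DP(G_0,\tau)$. If $\sigma>0$ and $\tau\sim\mathrm{Gamma}(\alpha/\sigma,\Gamma(1-\sigma)/\sigma)$, then $G$ is the Pitman–Yor process with discount $\sigma$, strength $\alpha>0$ and base distribution $G_0$ (Pitman and Yor, 1997, Proposition 21).

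**Assumption 2.1.** The base density $g_0$ is continuous and positive on $(0,\infty)$, and $g_0(\theta)\asymp\theta^{b-1}$ as $\theta\downarrow0$ for some $b>2\sigma$.

The prior is then carried by bounded densities. Indeed, for $\sigma<p<\min(b,1)$ the function $\min(1,s/\theta)\le(s/\theta)^p$ is integrable with respect to (2.1), so $f_\mu(0)<\infty$ almost surely.

Let $g_*(\theta)=-\theta f_0'(\theta)$ be the true mixing density, and put $v=-(f_0^{1/6})'$. Define $\varphi_0(u)=\log_+u$, and $\varphi_\sigma(u)=u^{\sigma/(1-\sigma)}$ for $\sigma>0$.

**Assumption 2.2.** The density $f_0$ is continuously differentiable with $f_0'<0$ on $[0,\infty)$, and
$$\int_0^\infty f_0^{1/6}<\infty,\qquad\int_0^\infty v\log_+\frac v{g_0}<\infty,\qquad\int_0^\infty g_0\,\varphi_\sigma\Big(\frac{g_0}{g_*}\Big)<\infty.\tag{2.2}$$

By Assumption 2.1 the three integrals converge at zero, so (2.2) restricts only the tails. It holds for $f_0(x)=e^{-x}$ and $G_0=\mathrm{Gamma}(b,1)$. When $\sigma=0$ it holds for every exponential $f_0$ and every gamma $G_0$.

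Put $b_c=(1+2\sigma)/3$ and define $r_n$ as follows.

| Case | Range, with $b>2\sigma$ | $r_n$ |
|---|---|---|
| (i) | $b\le b_c$ | $n^{(b_c-b)/b}$ |
| (ii) | $b_c<b<1$ | $n^{-(b-b_c)/(2b-\sigma)}$ |
| (iii) | $b=1$, $\sigma>0$ | $\big(n^{-2(1-\sigma)/3}\log n\big)^{1/(2-\sigma)}$ |
| (iv) | $1<b<1+\sigma$ | $n^{-2(1-\sigma)/(9-3b-3\sigma)}$ |
| (v) | $b=1+\sigma$ | $n^{-1/3}$ |
| (vi) | $b>1+\sigma$ | $(\log n/n)^{1/3}$ |

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, for every $M_n\to\infty$,*
$$\mathbb E_0\,\Pi\big(r_n/M_n\le|f(0)-f_0(0)|\le M_nr_n\mid X^n\big)\to1.\tag{2.3}$$
*If $b<1+\sigma$, then $\mathbb E_0\Pi(f(0)>f_0(0)\mid X^n)\to1$. If $b>1+\sigma$, then $\mathbb E_0\Pi(f(0)<f_0(0)\mid X^n)\to1$.*

We call a sequence satisfying (2.3) the *exact rate*. In case (i) it does not tend to zero, so the posterior is inconsistent. For $b\ne1+\sigma$, the last two assertions show that equal-tailed credible intervals of any fixed level miss $f_0(0)$ with probability tending to one.

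**Corollary 2.4.** *Let $f_0$ be continuously differentiable with $f_0'<0$ on $[0,\infty)$ and $\int f_0^{1/6}<\infty$. Use a Dirichlet process with any gamma prior on its concentration parameter. Then there is a base measure for which the exact rate at zero is $n^{-1/3}$. There is another for which the posterior is inconsistent at zero.*

*Proof.* Take $g_0(\theta)\propto\min(\theta,1)^{b-2}g_*(\theta)$, with $b=1$ and with $b\le1/3$ respectively. Only the second integral in (2.2) needs checking. On $[1,\infty)$ we have $v/g_0\le Cf_0^{-5/6}$, and the substitution $u=f_0^{1/6}$ shows that $\int v\,|\log f_0|<\infty$. ∎

**Corollary 2.5.** *Let $f_0(x)=e^{-x}$. Use a Pitman–Yor process with discount $1/2$, positive strength and $G_0=\mathrm{Gamma}(b,1)$, where $1<b\le3/2$. Then (1.2) holds and the exact rate is $n^{-2/(15-6b)}$. The exponent $2/(15-6b)$ ranges over $(2/9,1/3]$.*

This follows from cases (iv) and (v).

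The proof of Theorem 2.3 uses (2.2) only through the next lemma, which is proved in the appendix. For $\sigma=0$ it says that the learned concentration parameter has order $n^{1/3}$.

**Lemma 2.6.** *Let $a_n=n^{(1-\sigma)/3}$. Under Assumptions 2.1 and 2.2 there are $c,C$ such that*
$$\mathbb E_0\,\Pi\big(ca_n\le\tau|\mu|^{-\sigma}\le Ca_n,\ |\mu|\le Cn^{1/3}\mid X^n\big)\to1.$$

## 3 Local bounds for the posterior

Rescaling the data and the base measure preserves the assumptions, so from now on $f_0(0)=1$. There are then constants $c_1\le1/8$ and $C_1$ such that
$$\theta-C_1\theta^2\le F_0(\theta)\le\theta\{1-4c_1(\theta\wedge1)\},\qquad\theta>0.\tag{3.1}$$

### 3.1 The posterior as a point process

We remove the normalization of $\mu$ with a gamma variable, as in James, Lijoi and Prünster (2009). Let $\mathbb P$ be the joint law of $X^n\sim\mathbb P_0$, a posterior draw $(\tau,\mu)$, and an independent $R\sim\mathrm{Gamma}(n,n)$. Set
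$$t=|\mu|/R,\qquad a=\tau t^{-\sigma},\qquad\lambda=Rf=f_\mu/t.$$
Since $R=1+O_{\mathbb P}(n^{-1/2})$ and $n^{-1/2}=o(r_n)$, it suffices to prove the theorem for $\lambda(0)$.

Write $\lambda(x)=\sum_{\theta\ge x}J$, where $J=s/(t\theta)$, and let $\omega$ be the set of jumps $(\theta,J)$. Changing variables from $R$ to $t$ turns $\prod_if(X_i)\,R^ne^{-nR}\,dR/R$ into $\mathcal L(\omega)\,dt/t$, where
$$\mathcal L(\omega)=e^{-n\int\lambda}\prod_{i=1}^n\lambda(X_i).$$
Let $Q$ be the conditional law of $\omega$ given $(X^n,\tau,t)$. It has density proportional to $\mathcal L$ with respect to the Poisson process with intensity
$$\rho(d\theta,dJ)=a\,\theta^{-\sigma}g_0(\theta)\,J^{-1-\sigma}e^{-t\theta J}\,d\theta\,dJ.$$

By Lemma 2.6, the event $\{ca_n\le a\le Ca_n,\ t\le Cn^{1/3}\}$ has probability tending to one, and it is determined by $(\tau,t)$. **In Sections 3 and 4 all probabilities and expectations under $\mathbb P$ are restricted to this event.**

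Adding the jump $(\theta,J)$ multiplies $\mathcal L$ by
$$\kappa(\theta,J,\omega)=e^{-n\theta J}\prod_{X_i\le\theta}\Big(1+\frac J{\lambda(X_i)}\Big).$$
For a Poisson process and a measurable $\zeta\ge0$, the Mecke equation states that $E\sum_{p\in\omega}\zeta(p,\omega\setminus p)=E\int\zeta(p,\omega)\rho(dp)$. The same holds for tuples of distinct points, with powers of $\rho$ (Last and Penrose, 2018, Chapter 4). Since $\mathcal L>0$ almost surely, we obtain the Georgii–Nguyen–Zessin identity
$$E_Q\sum_{p\in\omega}\zeta(p,\omega\setminus p)=E_Q\int\zeta(p,\omega)\,\kappa(p,\omega)\,\rho(dp).\tag{3.2}$$

Let $N(\theta)=\#\{i:X_i\le\theta\}$, and set $\lambda(\infty)=0$.

**Lemma 3.1.**

*(a) Let $B\subset(0,\infty)\times(0,d]$. Let $\mathcal E$ be a set of configurations on which the jumps in $B$ have total height at most $D$ and $\int_BJ\kappa\,d\rho\ge W$. Then $Q(\mathcal E)\le(D+d)/W$.*

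*(b) Let $0<x<x'\le\infty$ and $\ell>0$. If $S(\theta)=n\theta-N(\theta)/\ell$ has infimum $S_*>0$ on $[x,x')$, then*
$$E_Q\big[(\lambda(x)-\ell)_+;\ \lambda(x')\le\ell\big]\le\frac1{S_*}+Ca_n\int_x^{x'}\theta^{-\sigma}g_0(\theta)S(\theta)^{\sigma-1}\,d\theta.$$

*Proof.* For (a), take $\zeta=J\,\mathbf 1_B(p)\mathbf 1_{\mathcal E}(\omega)$ in (3.2). The sum on the left vanishes unless deleting one jump in $B$ leads to $\mathcal E$, and it is then at most $D+d$. The right side is at least $WQ(\mathcal E)$.

For (b), suppose $\lambda(x')\le\ell$. Then $(\lambda(x)-\ell)_+$ is the sum of the jumps in $[x,x')$ that start at a level of at least $\ell$, plus the overshoot of at most one jump across $\ell$.

For a jump of the first kind, $\kappa\le e^{-JS(\theta)}$. Identity (3.2) and $\int_0^\infty J^{-\sigma}e^{-JS}dJ=\Gamma(1-\sigma)S^{\sigma-1}$ give the integral term.

For the overshoot, fix $\theta$ and $\omega$ with $J_0=\ell-\lambda(\theta)>0$. On $J>J_0$ the function $k(J)=\kappa J^{-1-\sigma}e^{-t\theta J}$ satisfies
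$$(\log k)'(J)\le\sum_{X_i\le\theta}\frac1{\lambda(X_i)+J}-n\theta\le-S_*.$$
Hence $\int_{J_0}^\infty(J-J_0)k\le S_*^{-1}\int_{J_0}^\infty k$. Integrate over $\theta$ and $\omega$ and apply (3.2) to both sides. This bounds the expected overshoot by $S_*^{-1}$ times the expected number of crossing jumps, which is at most one. ∎

### 3.2 Fluctuations of the data

Let $Z=N-nF_0$. We have
$$\mathbb E_0\sup_{\theta\le x}Z(\theta)^2\le Cn(x\wedge1).$$
For $x\le1/2$ this is Doob's inequality for the martingale $Z/(1-F_0)$. For larger $x$ it follows from the Dvoretzky–Kiefer–Wolfowitz inequality.

For $n^{-1/3}\le h\le1$ and $K\ge1$, put $y_h=1/(nh^2)$, so that $y_h\le h$, and define
$$\Omega_h=\{|Z(\theta)|\le c_1n\theta(\theta\wedge1)\text{ for all }\theta\ge h\},$$
$$\Omega'_{h,K}=\big\{|Z(\theta)|\le Kn\theta h\max\{1,(y_h/\theta)^{3/4}\}\text{ for all }\theta>0\big\}.$$
Chebyshev's inequality, summed over dyadic intervals, gives
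$$\mathbb P_0(\Omega_h^c)\le\frac C{nh^3},\qquad\mathbb P_0\big((\Omega'_{h,K})^c\big)\le\frac C{K^2}.\tag{3.3}$$
By (3.1), on $\Omega_h$ we have
$$3c_1n\theta(\theta\wedge1)\le n\theta-N(\theta)\le Cn\theta^2,\qquad\theta\ge h.\tag{3.4}$$

### 3.3 Three bounds near zero

Put $A=a_nn^{\sigma-1}=n^{-2(1-\sigma)/3}$. The rates are governed by the function
$$\Psi(h)=Ah^{\sigma-2}\int_{y_h/2}^h\theta^{b-2}\,d\theta\ \asymp\ \begin{cases}An^{1-b}h^{\sigma-2b},&b<1,\\ Ah^{\sigma-2}\log(2nh^3),&b=1,\\ Ah^{b+\sigma-3},&b>1,\end{cases}\tag{3.5}$$
defined for $n^{-1/3}\le h\le1$. In all cases,
$$\Psi(h)\ge cAh^{\sigma-2}\big(h^{b-1}+y_h^{b-1}\big).\tag{3.6}$$

The first two lemmas bound $\lambda(h)$ from above and from below.

**Lemma 3.2.** *For $n^{-1/3}\le h\le1$,*
$$\mathbb P(\lambda(h)>1-c_1h)\le\frac C{nh^3}+CA\int_h^2\theta^{b+\sigma-4}\,d\theta.$$

*Proof.* Consider the points $x=2^kh\le1$, $k\ge0$. Put $x'=2x$, except that $x'=\infty$ for the last point, and let $\ell=1-2c_1x$. If $\lambda(h)>1-c_1h$, the largest of these points with $\lambda(x)>1-c_1x$ satisfies
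$$\lambda(x)>\ell+c_1x,\qquad\lambda(x')\le\ell.$$
On $\Omega_h$, (3.4) gives $S(\theta)\ge c_1n\theta x$ for $\theta\ge x$. By Lemma 3.1(b) and Markov's inequality, the displayed event has $Q$-probability at most
$$\frac C{nx^3}+CAx^{\sigma-2}\int_x^{x'}\theta^{-1}g_0(\theta)\,d\theta\le\frac C{nx^3}+CAx^{b+\sigma-3}.$$
Sum over $x$ and use (3.3). ∎

Define
$$U(x)=\sum_{X_i\le x}\Big(1-\frac1{\lambda(X_i)}\Big)_+,\qquad\mathcal G_h=\{U(x)\le2nx^2\text{ for all }x\ge h\}.$$

**Lemma 3.3.** *There is a constant $C_2$ such that, for $n^{-1/3}\le h\le1$,*
$$\mathbb P\big(\mathcal G_h,\ \lambda(h)<1-C_2h\big)\le\frac C{nh^3}+\frac{Ce^{-nh^3}}{a_nh^{b-2\sigma}}.$$

*Proof.* If $\lambda(h)<1-C_2h$, then some $x=4^kh<1/C_2$ with $k\ge0$ satisfies
$$\lambda(x)<1-C_2x,\qquad\lambda(4x)\ge1-4C_2x.$$
Fix $x$, let $\mathcal E$ be the intersection of this event with $\mathcal G_h$, and take $B=[2x,3x]\times[x,2x]$. On $\mathcal E$ the jumps in $B$ total at most $3C_2x$.

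On $\mathcal E$ we also have $1/\lambda(X_i)\ge u_i$, where $u_i=\min\{1,1/\lambda(X_i)\}$ for $X_i\le x$ and $u_i=1+C_2x\le2$ otherwise. Since $\log(1+Ju_i)\ge Ju_i-2J^2$, every $(\theta,J)\in B$ satisfies
$$\frac{\log(\kappa e^{-t\theta J})}J\ge N(\theta)-n\theta-U(x)+C_2x\{N(\theta)-N(x)\}-2JN(\theta)-t\theta.$$

Work on $\Omega_h$. If $C_2$ is large, then $x$ is small and (3.4) gives $N(\theta)-N(x)\ge nx/2$. The remaining terms sum to at least $-Cnx^2$, with $C$ independent of $C_2$. For large $C_2$ the right side is therefore at least $nx^2$, and
$$\int_BJ\kappa\,d\rho\ge c\,a_nx^{b+1-2\sigma}e^{nx^3}.$$
Lemma 3.1(a) gives $Q(\mathcal E)\le Ce^{-nx^3}/(a_nx^{b-2\sigma})$. Sum over $x$ and use (3.3). ∎

The third lemma controls the jumps nearest to zero. From here on we abbreviate $r=r_n$ and $y=1/(nr^2)$. Let
$$\Lambda(L)=\int_0^\infty\!\!\int_0^\infty\min(z/L,1)\,e^{-w-wz/4}\,w^{b-\sigma-1}z^{-1-\sigma}\,dw\,dz.$$
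Integration in $w$ produces the factor $\Gamma(b-\sigma)(1+z/4)^{\sigma-b}$. Hence $\Lambda(L)$ is finite for every $L>0$ and tends to zero as $L\to\infty$.

**Lemma 3.4.** *In cases (ii)–(vi), for fixed $K\ge1$, all $y\le h\le r$ and all $L>0$,*
$$\mathbb P\big(\Omega'_{r,K},\ \lambda(h)\ge1-Kr,\ \lambda(0)-\lambda(h)>Lr\big)\le e^{C_Kh/y}\,\Psi(r)\Lambda(L).$$

*Proof.* Put $\ell=1-Kr$, which is at least $1/2$ because $r\to0$. If $\lambda(h)\ge\ell$ and $\theta<h$, then
$$\log\kappa\le\gamma(J):=N(\theta)\log(1+J/\ell)-n\theta J.$$
Write $w=\theta/y$ and $z=J/r$, so that $n\theta Jr=wz$. Since $N(\theta)$ is binomial and $F_0(\theta)\le\theta$,
$$\mathbb E_0e^{\gamma(J)}\le e^{n\theta J(1/\ell-1)}\le e^{2Kwz}.$$
On $\Omega'_{r,K}$ we have $N(\theta)\le n\theta\{1+Kr\max(1,1/w)\}$. For $z\ge z_w:=4K\max(1,1/w)$ this yields
$$\gamma'(J)\le-\frac{n\theta J}{2(1+J)}\le-\frac{n\theta r}4.$$
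Use the expectation bound up to $z_w$ and the derivative bound beyond it. As $wz_w\le4Kh/y$ and $w\le h/y$, we get for every $z>0$
$$\mathbb E_0\big[e^{\gamma(J)};\Omega'_{r,K}\big]\le e^{(2K+1/4)wz_w-wz/4}\le e^{C_Kh/y}e^{-w-wz/4}.$$

In the new variables, and for $\theta<h$,
$$\rho(d\theta,dJ)\le Ca_ny^{b-\sigma}r^{-\sigma}\,w^{b-\sigma-1}z^{-1-\sigma}\,dw\,dz.$$
By (3.6), $a_ny^{b-\sigma}r^{-\sigma}=Ar^{\sigma-2}y^{b-1}\le C\Psi(r)$.

Finally, $\lambda(0)-\lambda(h)>Lr$ implies $\sum_{\theta<h}\min\{J/(Lr),1\}\ge1$, and jumps at $\theta<h$ do not affect $\lambda(h)$. Apply Markov's inequality and (3.2) to this sum on $\{\lambda(h)\ge\ell\}$, and then average over the data. ∎

## 4 Proof of Theorem 2.3

Substituting $r$ in (3.5) shows that
$$\Psi(r)\asymp1\quad\text{and}\quad a_nn^{-(b-2\sigma)/3}=n^{(1+\sigma-b)/3}\ge1\qquad\text{if }b_c\le b\le1+\sigma.\tag{4.1}$$
In case (vi) we have instead
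$$\Psi(r)\le n^{-c},\qquad A\int_{n^{-1/3}}^2\theta^{b+\sigma-4}\,d\theta\to0,\qquad a_nn^{-(b-2\sigma)/3}\ge n^{-C}.\tag{4.2}$$
The middle expression is at most $C(A+n^{(1+\sigma-b)/3})\log n$.

### 4.1 The upper bound in cases (ii)–(vi)

First,
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathbb P(\lambda(Mr)>1)=0.\tag{4.3}$$
This follows from Lemma 3.2. If $b\le1+\sigma$, then $b+\sigma<3$, and by (3.6) the integral term is at most $CM^{b+\sigma-3}\Psi(r)$. In case (vi) use (4.2).

Fix $M,K>1$ and put $\delta(x)=Kr(y/x)^{3/4}$. We claim that on $\Omega'_{r,K}$, for every $0<x\le y$,
$$E_Q\big[\min\{1,(\lambda(x)-1)_+\};\ \lambda(Mr)\le1\big]\le C_M\,\delta(x).\tag{4.4}$$
We may assume $\delta=\delta(x)\le1$. For $\theta\ge x$ we have $N(\theta)\le n\theta(1+\delta)$, so the level $\ell=1+2\delta$ gives $S(\theta)\ge n\theta\delta/3$. By Lemma 3.1(b), the left side of (4.4) is at most
$$2\delta+\frac3{nx\delta}+CA\delta^{\sigma-1}\int_x^{Mr}\theta^{b-2}\,d\theta.$$
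The second term is at most $3\delta$, because $nx\delta^2\ge1$. Since $\theta^{b-2}\le y^{b-\sigma}\theta^{\sigma-2}$ for $\theta\le y$,
$$\int_x^{Mr}\theta^{b-2}\,d\theta\le C_M(y/x)^{1-\sigma}\int_{y/2}^r\theta^{b-2}\,d\theta.$$
The third term is therefore at most $C_Mr\Psi(r)(y/x)^{(1-\sigma)/4}\le C_M\delta$. This proves (4.4).

As $Q$ is conditional on the data, (4.4) applies at $x=y$ and at every observation in $(0,y]$. We have $(1-1/\lambda)_+\le\min\{1,(\lambda-1)_+\}$, and
$$\mathbb E_0\sum_{X_i\le y}\delta(X_i)\le n\int_0^y\delta(x)\,dx=4K/r\le4Knr^2.$$
Together with (3.3) and (4.3), this gives
$$(\lambda(y)-1)_+=O_{\mathbb P}(r),\qquad U(y)=O_{\mathbb P}(nr^2).\tag{4.5}$$

On $\Omega_{Mr}$, monotonicity and (3.4) give $U(x)\le U(y)+nx(\lambda(y)-1)_+$ for $x\ge Mr$. Hence $\mathbb P(\mathcal G_{Mr})\to1$ as $n\to\infty$ and then $M\to\infty$. Apply Lemma 3.3 with $h=Mr$. Its right side vanishes in the same limit, by (4.1), or by (4.2) and $nr^3=\log n$. Since $\lambda(r)\ge\lambda(Mr)$,
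$$(1-\lambda(r))_+=O_{\mathbb P}(r).\tag{4.6}$$
Lemma 3.4 with $h=y$ now yields $\lambda(0)-\lambda(y)=O_{\mathbb P}(r)$. Combining this with (4.5) and (4.6) proves $\lambda(0)-1=O_{\mathbb P}(r)$.

### 4.2 Case (i)

Here $b<1$, $r\ge1$ and $a_nn^{\sigma-b}=An^{1-b}=r^b$. Let $X_{(1)}$ be the smallest observation, so that $nX_{(1)}$ converges in law to a standard exponential variable.

Take $\ell=2\sup_\theta N(\theta)/(n\theta)$. This is twice the maximum likelihood estimator at zero, and it is $O_{\mathbb P}(1)$ (Woodroofe and Sun, 1993). Then $S(\theta)\ge n\theta/2$, and Lemma 3.1(b) with $x'=\infty$ gives
$$E_Q\lambda(X_{(1)})\le\ell+\frac2{nX_{(1)}}+CA\big(1+X_{(1)}^{b-1}\big)=O_{\mathbb P}(r^b).$$

The jumps at $\theta<X_{(1)}$ enter $\mathcal L$ only through the factors $e^{-n\theta J}$. Under $Q$ they therefore form a Poisson process with intensity $e^{-n\theta J}\rho$. On $\{X_{(1)}\le1\}$, integration in $\theta$ shows that their heights have intensity at most $Cr^bJ^{-1-b}\,dJ$. The probability that their sum exceeds $Lr$ is thus at most
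$$Cr^b\int_0^\infty\min\{J/(Lr),1\}\,J^{-1-b}\,dJ\le CL^{-b}.$$
Hence $\lambda(0)=O_{\mathbb P}(r)$.

For $J\ge1/(nX_{(1)})$, integration over $\theta<1/(nJ)$ shows that the same intensity is at least $cr^bJ^{-1-b}\,dJ$. If $b<b_c$, then $r\to\infty$, and so for every $\varepsilon>0$
$$\limsup_{n\to\infty}\mathbb P(\lambda(0)<\varepsilon r)\le\exp(-c\,\varepsilon^{-b}).$$
This proves the lower bound and the sign for $b<b_c$. The value $b=b_c$ is covered next.

### 4.3 The lower bound for $b_c\le b<1+\sigma$

Fix $\varepsilon\in(0,1)$ and put $h=\varepsilon r$. In this range $nh^3\to\infty$. On $\Omega_h$, the inequality $\lambda(0)\le1+h$ implies $\mathcal G_h$. By Lemma 3.3 and (4.1),
$$\mathbb P(\lambda(0)\le1+h)\le\mathbb P(\mathcal E)+o(1),\qquad\mathcal E=\{\lambda(0)\le1+h,\ \lambda(h)\ge1-C_2h\}.$$
Take
$$B=\{(\theta,J):y_h/2\le\theta<h,\ J\le1/(n\theta h)\}.$$
Jumps in $B$ have height at most $2h$, and on $\mathcal E$ they total at most $(1+C_2)h$.

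Let $(\theta,J)\in B$ and work on $\Omega'_{h,K}\cap\mathcal E$. Then
$$N(\theta)\ge n\theta\{1-(C_1+2K)h\},\qquad\log\Big(1+\frac J{\lambda(X_i)}\Big)\ge\frac J{1+3h}.$$
Hence $\log\kappa\ge-C_Kn\theta Jh\ge-C_K$. Also $t\theta J\le t/(nh)\le C$. It follows that
$$\int_BJ\kappa\,d\rho\ge c_Ka_n\int_{y_h/2}^h\theta^{b-\sigma-1}(n\theta h)^{\sigma-1}\,d\theta=c_Kh\Psi(h).$$
Lemma 3.1(a) and (3.3) give
$$\mathbb P(\lambda(0)\le1+\varepsilon r)\le\frac C{K^2}+\frac{C_K}{\Psi(\varepsilon r)}+o(1).$$
By (3.5) and (4.1), $\liminf_n\Psi(\varepsilon r)\to\infty$ as $\varepsilon\downarrow0$. Let $n\to\infty$, then $\varepsilon\downarrow0$, and then $K\to\infty$. This proves the lower bound and the sign.

### 4.4 The lower bound for $b=1+\sigma$

Now $r=y=n^{-1/3}$ and $a_nr^{b-2\sigma}=1$. For $\eta,\varepsilon\in(0,1)$, let
$$\mathcal E=\{\lambda(0)\le1+r,\ \lambda(r)\ge1-Kr\},\qquad B=[r/2,r)\times[\eta r,r].$$
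On $\Omega'_{r,K}\cap\mathcal E$, for $(\theta,J)\in B$ and $X_i\le\theta$,
$$|N(\theta)-n\theta|\le C_K/r,\qquad|\log(1+J/\lambda(X_i))-J|\le C_Kr^2.$$
Thus $|\log\kappa|+t\theta J\le C_K$. After integration in $\theta$, the measure $\kappa\rho$ on $B$ has a density in $z=J/r$ between $c_Kz^{-1-\sigma}$ and $C_Kz^{-1-\sigma}$.

We apply (3.2) twice. For $\zeta=\mathbf 1_B(p)\mathbf 1\{\omega\in\mathcal E,\ \omega\cap B=\emptyset\}$ the sum on the left is at most one, so
$$Q(\mathcal E,\ \omega\cap B=\emptyset)\le C_K/\log(1/\eta).$$
Next take $\zeta=\mathbf 1_B(p)\mathbf 1\{\omega\in\mathcal E,\ |\lambda(0)+J-1|\le\varepsilon r\}$. Deleting a jump in $B$ preserves $\mathcal E$, so
$$Q\big(\mathcal E,\ \omega\cap B\ne\emptyset,\ |\lambda(0)-1|\le\varepsilon r\big)\le C_K\,\varepsilon\,\eta^{-1-\sigma}.$$
Let $n\to\infty$, $\varepsilon\downarrow0$, $\eta\downarrow0$ and $K\to\infty$, in this order. By (3.3) and (4.6),
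$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\mathbb P(|\lambda(0)-1|\le\varepsilon r)=0.$$

### 4.5 The lower bound for $b>1+\sigma$

Fix $K$ and put $h=\varepsilon r$ with $\varepsilon\in(0,1)$, so that $h/y=\varepsilon\log n$. By Lemma 3.2 and (4.2), $\lambda(h)\le1-c_1\varepsilon r$ with probability tending to one.

Apply Lemma 3.4 with $L=c_1\varepsilon/2$. By (4.2) its right side is at most $n^{C_K\varepsilon-c}\Lambda(L)$, which tends to zero if $\varepsilon=\varepsilon(K)$ is small. Therefore
$$\limsup_{n\to\infty}\mathbb P\big(\lambda(0)>1-c_1\varepsilon r/2\big)\le\frac C{K^2}+\limsup_{n\to\infty}\mathbb P(\lambda(r)<1-Kr).$$
By (4.6), the right side vanishes as $K\to\infty$. This gives the lower bound and the sign, and completes the proof of Theorem 2.3. ∎

**Remark 4.1.** The inconsistency in Corollary 2.4 is caused by learning the concentration parameter. To see this, let $\sigma=0$ and fix $\tau=\alpha$. Then $|\mu|\sim\mathrm{Gamma}(\alpha,1)$ is independent of $G$, also under the posterior, so Section 3 applies with $a_n=1$ and $A=1/n$.

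For $r=(\log n/n)^{1/3}$, the three relations in (4.2) now hold for every $b>0$. They are all that Sections 4.1 and 4.5 require of the parameters in case (vi). The exact rate is therefore $(\log n/n)^{1/3}$ for every $b>0$. So the gamma prior improves the rate when $b=1$, leaves it unchanged when $b>1$, and loses a power of $n$ when $b<1$.

**Remark 4.2.** Every decreasing density satisfies $f(x)\le1/x$. If $2\sigma<b<b_c$, Theorem 2.3 thus implies that the posterior of $H(x)=1-f(x)/f(0)$ concentrates at $1$ for every $x>0$. In the model of Section 1.1, the posterior for the duration distribution collapses to a point mass at zero.

## 5 Discussion

The hyperparameter is tuned by the bulk of the sample, and the base measure decides whether the resulting value suits the origin. Within the class studied here, it does so only when $g_0(\theta)\asymp\theta^\sigma$. For the Dirichlet process with a gamma hyperprior, this calls for a base density with a finite positive limit at zero, such as the exponential. Condition (1.2) excludes that choice. Gamma base measures with small shape, which may look like a harmless vague choice, should be avoided when $f_0(0)$ is of interest.

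The results concern a fixed $f_0$ with $f_0'<0$ throughout $[0,\infty)$, so they do not cover the half-normal density. They also leave open the Pitman–Yor range $\sigma<b\le2\sigma$, where the last integral in (2.2) diverges at zero. For $b=1+\sigma$ we have not determined the limiting coverage of credible intervals.

## Appendix: Proof of Lemma 2.6

We follow the scheme of Ghosal, Ghosh and van der Vaart (2000). Small prior probabilities are used to exclude regions of the parameter space, as in Castillo (2008) and, for hyperparameters, Rousseau and Szabó (2017). The estimates must be free of logarithmic losses.

Put $m=\lceil n^{1/3}\rceil$ and $D_n=\int\prod_i(f/f_0)(X_i)\,d\Pi$.

### A.1 The denominator of the posterior

**Lemma A.1.** *There is a constant $C_3$ such that $\mathbb P_0(D_n\ge e^{-C_3m})\to1$.*

*Proof.* Define $x_0=\infty$ and $x_j$ by $f_0(x_j)=(j/m)^6$ for $1\le j\le m$. Let
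$$I_j=[x_j,x_{j-1}),\qquad\Delta_j=\{j^6-(j-1)^6\}/m^6.$$
The $\Delta_j$ increase in $j$ and are at most $6/m$. Put $q=f_\mu/m$ and $e_j=q(x_j)-f_0(x_j)$, and define
$$\mathcal S=\Big\{\int_{I_1}q\le\int_{I_1}f_0,\quad0\le e_j\le\Delta_j/4\text{ for }2\le j\le m\Big\}.$$

*Step 1: suppressing the large atoms.* Fix $\tau\in[m,2m]$ and define $s_0(\theta)$ by
$$s_0(\theta)^{1-\sigma}=\frac{(1-\sigma)g_*(\theta)}{32\,g_0(\theta)}.$$
By (2.2), the expected number of atoms with $s>s_0(\theta)$ is at most $Cm\int g_0\{1+\varphi_\sigma(g_0/g_*)\}\le Cm$. With probability at least $e^{-Cm}$ there are none. Given this event, the mean measure of $\mu/m$ has density at most $g_*/16$.

Let $\xi_j$ be the total height of the jumps of $q$ in $I_j$. Its conditional mean is at most $\Delta_j/16$, and that of $q$ is at most $f_0/16$. By Markov's inequality and independence of the cells, the event
$$\mathcal A=\Big\{\int_{I_1}q\le\int_{I_1}f_0,\quad\xi_j\le\Delta_j/4\text{ for all }j\Big\}$$
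satisfies $\Pi(\mathcal A\mid\tau)\ge2^{-m}e^{-Cm}$.

*Step 2: adding one jump per cell.* To a configuration in $\mathcal A$ add, for $j=2,\dots,m$ in turn, a jump located in $I_j$ whose height $J_j$ makes $e_j\in[0,\Delta_j/4]$. Then
$$J_j=\Delta_j-\xi_j+e_j-e_{j-1}.$$
Here $|e_{j-1}|\le\Delta_j/4$; for $j=2$ this holds because $|e_1|\le\Delta_1=\Delta_2/63$. The admissible heights thus form an interval of length $\Delta_j/4$ inside $[\Delta_j/2,3\Delta_j/2]$. The new configuration lies in $\mathcal S$. It determines the added jumps, since each is the only one in its cell that exceeds $\Delta_j/4$.

For an added jump, $s=m\theta J\le9\theta$. As $s^{-\sigma}\ge e^{-s}$, its intensity is at least $mg_0(\theta)e^{-18\theta}\,d\theta\,dJ/J$. The Mecke equation for tuples gives
$$\Pi(\mathcal S\mid\tau)\ge\Pi(\mathcal A\mid\tau)\prod_{j=2}^m\frac m6\int_{I_j}g_0(\theta)e^{-18\theta}\,d\theta.$$
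The function $mv$ is a probability density on each $I_j$. By Jensen's inequality,
$$\log\Big(m\int_{I_j}g_0(\theta)e^{-18\theta}\,d\theta\Big)\ge-m\int_{I_j}v\,\{\log_+(v/g_0)+18\theta\}\,d\theta.$$
The sum over $j$ is at least $-Cm$, by (2.2) and $\int\theta v(\theta)\,d\theta=\int f_0^{1/6}$. Since $\Pi(m\le\tau\le2m)\ge e^{-Cm}$, we conclude that $\Pi(\mathcal S)\ge e^{-Cm}$.

*Step 3: the likelihood on $\mathcal S$.* On $I_j$ with $j\ge3$, monotonicity gives $q\ge f_0(x_{j-1})$ and $|q-f_0|\le2\Delta_j$. Hence
$$q\ge2^{-6}f_0,\qquad|q/f_0-1|\le Cm^{-1}f_0^{-1/6}\qquad\text{on }[0,x_2).\tag{A.1}$$
Moreover $q\le2^7f_0$ on $I_2$, and $\int_{x_2}^\infty f_0\le(2/m)^5\int f_0^{1/6}$. Thus $\int_{x_2}^\infty(q+f_0)\le Cm^{-5}$, and with probability tending to one all observations lie below $x_2$.

In that event, since $f=q/\int q$ and $\log\int q\le\int q-1$,
$$\sum_i\log\frac{f_0}f(X_i)\le Y:=\sum_{X_i<x_2}\log\frac{f_0}q(X_i)+n\int(q-f_0).$$
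For $u\ge2^{-6}$, both $u-1-\log u$ and $(\log u)^2$ are at most $C(u-1)^2$. By (A.1), the mean and the variance of $Y$ under $\mathbb P_0$ are at most
$$Cnm^{-2}\int f_0^{2/3}+Cnm^{-5}\le Cm,$$
uniformly on $\mathcal S$. The same bounds hold for the average $\bar Y$ of $Y$ over $\Pi(\cdot\mid\mathcal S)$. On the event above, Jensen's inequality gives $D_n\ge\Pi(\mathcal S)e^{-\bar Y}$. Chebyshev's inequality finishes the proof. ∎

### A.2 Excluding large and small values

By Lemma A.1 and Fubini's theorem, for events $\mathcal B$ concerning $(\tau,\mu)$ and tests $\Phi$,
$$\mathbb E_0\Pi(\mathcal B\mid X^n)\le o(1)+\mathbb E_0\Phi+e^{C_3m}\int_{\mathcal B}\mathbb E_f(1-\Phi)\,d\Pi,\tag{A.2}$$
where $\mathbb E_f$ refers to sampling from $f$. Call $\mathcal B$ negligible if the left side tends to zero. Taking $\Phi=0$ shows that $\Pi(\mathcal B)\le e^{-(C_3+1)m}$ is sufficient.

*Large values.* The gamma tail makes $\{\tau>C_4m\}$ negligible for a large constant $C_4$. Since $E[e^{|\mu|/2}\mid\tau]=e^{C\tau}$ under the prior, $\{|\mu|>Cm\}$ is also negligible for large $C$. This settles the upper bounds when $\sigma=0$.

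For $\sigma>0$, put $w_L=\{\tau/(Lm^{1-\sigma})\}^{1/\sigma}$. Then $\tau|\mu|^{-\sigma}\ge Lm^{1-\sigma}$ if and only if $|\mu|\le w_L$. Under the prior,
$$E[e^{-u|\mu|}\mid\tau]=\exp\Big\{-\tau\frac{\Gamma(1-\sigma)}\sigma\big((1+u)^\sigma-1\big)\Big\}\le e^{\tau-\tau u^\sigma}.$$
Taking $u=m/w_L$ gives $\Pi(|\mu|\le w_L\mid\tau)\le e^{(1+C_4-L)m}$ for $\tau\le C_4m$. So $\{\tau|\mu|^{-\sigma}\ge Lm^{1-\sigma}\}$ is negligible for large $L$.

*Small values.* Divide $[1,2)$ into $k=2l$ equal half-open intervals $V_1,\dots,V_k$, where $l=\lceil m/M\rceil$ and $M$ is a large constant. For a set $T$ of $l$ indices, let $\chi_T$ equal $1$ on the left halves and $-1$ on the right halves of the $V_j$ with $j\in T$, and $0$ elsewhere.

Since $f_0'$ is negative and continuous on $[1,2]$, there is a constant $c_2$ with $\int\chi_Tf_0\ge2c_2/k$ for all $T$. On the other hand, (1.1) gives
$$\int\chi_Tf_G\le\frac1{2k}\sum_{j\in T}G(V_j),$$
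which is at most $c_2/k$ if $G(V_j)\le4c_2/k$ for all $j\in T$.

Let $\Phi$ reject when $n^{-1}\sum_i\chi_T(X_i)\le3c_2/(2k)$ for some $T$. By Hoeffding's inequality, its error probabilities at $f_0$ and at all such $f_G$ are at most $2^k\exp\{-c_2^2n/(8k^2)\}$. For large $M$, (A.2) shows that outside a negligible event there is a set $T$ of $l$ indices with
$$G(V_j)>4c_2/k\quad\text{for all }j\in T.\tag{A.3}$$
Fix $M$ and $T$. We bound the prior probability that (A.3) holds together with $\tau|\mu|^{-\sigma}\le\varepsilon m^{1-\sigma}$.

If $\sigma>0$, then $|\mu|\ge w_\varepsilon$, so $\mu(V_j)>u:=4c_2w_\varepsilon/k$ for all $j\in T$. Given $\tau$, these events are independent, and each has probability at most
$$\tau G_0(V_j)\int_0^\infty\min(s/u,1)\,s^{-1-\sigma}\,ds\le C\tau k^{-1}u^{-\sigma}\le C_M\varepsilon.$$

If $\sigma=0$, then $\tau\le\varepsilon m$, and the Dirichlet moment formula gives
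$$E\Big[\prod_{j\in T}G(V_j)\Bigm|\tau\Big]=\frac{\prod_{j\in T}\tau G_0(V_j)}{\tau(\tau+1)\cdots(\tau+l-1)}\le\Big(\frac Ck\Big)^l\frac{(\varepsilon m)^{l-1}}{(l-1)!}.$$
By Markov's inequality, (A.3) has conditional probability at most $(C_M\varepsilon)^{l-1}$.

In both cases, summing over $T$ gives a prior probability of at most $2^k(C_M\varepsilon)^{l-1}$ for small $\varepsilon$. This is below $e^{-(C_3+1)m}$ once $\varepsilon$ is small enough. Hence $\{\tau|\mu|^{-\sigma}\le\varepsilon m^{1-\sigma}\}$ is negligible, and Lemma 2.6 follows. ∎
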